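# Bounded identification error in discrete-time recurrent neural networks: a short proof for one layer and a counterexample for two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu (2004) stated that gradient learning without robust modification keeps the error of a discrete-time recurrent neural identifier bounded. We prove his single layer theorem in a few lines, under his assumptions of bounded plant signals, bounded activations and a stable linear part. The proof covers every learning law. His multilayer theorem is false as stated: with one tanh neuron and no modeling error, the identification error can tend to infinity. For sigmoids such as tanh, we obtain a bounded error and his average bound, multiplied by an explicit factor, after changing the training signal, dropping the dead zone and projecting the output weights onto a ball that contains the reference output weights.

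## 1. Introduction

A neural model usually leaves a residual error when it is fitted to a nonlinear plant, and this error can destabilize on-line learning. Adaptive control has standard remedies, among them dead zones, leakage and projection [3]. A dead zone was used for multilayer networks in [9]. Yu and Li [11] argued that such modifications can be omitted for discrete-time feedforward networks.

Yu [10] considered recurrent networks and stated two results, one for a single layer [10, Theorem 2] and one for two layers [10, Theorem 3]. His argument introduces ideal weights, expands the network in a Taylor series, estimates a Lyapunov function in two cases, and invokes the input-to-state stability (ISS) theorem of Jiang and Wang [4].

In this paper the single layer theorem is proved in full without any of these steps. All the weights sit inside bounded activations, so the identifier is a stable linear filter with a bounded input, whatever the weights do. The estimate for such a filter is classical and is the linear case of ISS [4]. The closest use of it that we know is by Salem [7, Appendix I], who bounds the state of a recurrent network with a stable linear term and bounded parameters by a quadratic Lyapunov function. What we add is the observation that the estimate settles Yu's theorem with no control of the weights.

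We do not prove the multilayer theorem as stated, because it is false. We give a counterexample, which we have not seen elsewhere, and then prove a version for a corrected learning law. The correction uses the standard analysis of normalized gradient algorithms [1,2,8] and weight projection [3].

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The plant is

$$x(k+1)=f[x(k),u(k)],\qquad x(k)\in\mathbb R^n. \tag{1}$$

The identifier has state $\hat x(k)$, and the identification error is $e(k)=\hat x(k)-x(k)$. Its design parameters are a matrix $A\in\mathbb R^{n\times n}$ and a number $\beta>0$. We assume throughout:

- **(A1)** The sequences $x(k)$ and $u(k)$ are bounded.
- **(A2)** The activation functions are bounded.
- **(A3)** The spectral radius of $A$ is less than $\beta$.

Conditions (A1) and (A2) are standing assumptions of [10]. That paper also requires $\beta>1$ and $-1<\lambda(A)<0$ for the eigenvalues of $A$, which implies (A3).

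Put $B=A/\beta$. By (A3) and the Jordan form, $\|B^j\|$ decays geometrically, so

$$\gamma=\frac1\beta\sum_{j=0}^\infty\|B^j\|<\infty .$$

If $\|A\|<\beta$, then $\gamma\le 1/(\beta-\|A\|)$. By induction, the solution of $\beta z(k+1)=Az(k)+g(k)$ is

$$z(k)=B^kz(0)+\frac1\beta\sum_{j=0}^{k-1}B^jg(k-1-j). \tag{2}$$

## 3. Identification with single layer recurrent networks

The single layer identifier is

$$\beta\hat x(k+1)=A\hat x(k)+\sigma[W_1(k)x(k)]+\phi[W_2(k)x(k)]U(k). \tag{3}$$

Here $\sigma$ is a vector of sigmoids, $\phi$ is a diagonal matrix of sigmoids, and $U(k)$ is $u(k)$ padded with zeros. In [10] the weights are updated by

$$\begin{aligned}W_1(k+1)&=W_1(k)-\eta(k)\sigma'x(k)e^{\mathrm T}(k),\\ W_2(k+1)&=W_2(k)-\eta(k)u(k)\phi'x(k)e^{\mathrm T}(k),\end{aligned}\tag{4}$$

where $u(k)$ acts as a diagonal matrix. The rate is $\eta(k)=\eta/(1+\|\sigma'x(k)\|^2+\|u(k)\phi'x(k)\|^2)$, with $0<\eta\le1$, when $\beta\|e(k+1)\|\ge\|e(k)\|$. It is zero otherwise. Theorem 2 of [10] asserts that $e(k)$ is then bounded. The following theorem contains that assertion.

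**Theorem 1.** *Assume (A1)–(A3). For every initial state and all weight sequences $W_1(k)$, $W_2(k)$, in particular those generated by (4), the identification error of (3) is bounded. More precisely,*

$$\|e(k)\|\le\|B^k\|\,\|\hat x(0)\|+\gamma M+\sup_j\|x(j)\|, \tag{5}$$

*where $M=\sup\|\sigma\|+\sup\|\phi\|\cdot\sup_j\|U(j)\|$.*

**Proof.** Whatever the weights are, $g(k)=\sigma[W_1(k)x(k)]+\phi[W_2(k)x(k)]U(k)$ has norm at most $M$. Since $\beta\hat x(k+1)=A\hat x(k)+g(k)$, formula (2) gives $\|\hat x(k)\|\le\|B^k\|\,\|\hat x(0)\|+\gamma M$. Now use $\|e(k)\|\le\|\hat x(k)\|+\|x(k)\|$. □

**Remark 1.** The proof does not use $f$, so it covers every uncertainty or disturbance that leaves the plant signals bounded. The assumption on $x(k)$ is necessary: $\hat x(k)$ is bounded in any case, so $e(k)$ is bounded exactly when $x(k)$ is.

**Remark 2.** Boundedness is a property of the architecture (3), and it says nothing about the quality of learning. The single layer theorem of [10] claims nothing beyond boundedness.

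## 4. Identification with multilayer recurrent networks

For a plant (1) without input, the multilayer identifier is

$$\beta\hat x(k+1)=A\hat x(k)+V_k\sigma[W_kx(k)], \tag{6}$$

with $V_k\in\mathbb R^{n\times m}$, $W_k\in\mathbb R^{m\times n}$, and differentiable activations $\sigma_1,\dots,\sigma_m$ applied componentwise. Let $s_k=\sigma[W_kx(k)]$, and let $D_k$ be the diagonal matrix of the derivatives at $W_kx(k)$. Define

$$\varepsilon(k)=\beta e(k+1)-Ae(k),\qquad q_k=\|s_k\|^2+\|V_kD_k\|^2\|x(k)\|^2 .$$

For reference weights $V^*,W^*$, put $\tilde V_k=V_k-V^*$ and $\tilde W_k=W_k-W^*$. As in [10, Eq. (16)], the residual $\zeta(k)$ is defined by

$$\varepsilon(k)=\tilde V_ks_k+V_kD_k\tilde W_kx(k)+\zeta(k). \tag{7}$$

For a fixed $\eta\in(0,1]$, let

$$\kappa=\sup_kq_k,\qquad \bar\zeta=\sup_k\|\zeta(k)\|^2,\qquad \pi=\frac{\eta}{(1+\kappa)^2},\qquad J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\|e(k)\|^2 .$$

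The learning law of [10], written so that the dimensions agree for every $n$, is

$$W_{k+1}=W_k-\eta_kD_kV_k^{\mathrm T}e(k)x^{\mathrm T}(k),\qquad V_{k+1}=V_k-\eta_ke(k)s_k^{\mathrm T}. \tag{8}$$

Here $\eta_k=\eta/(1+q_k)$ if $\beta\|e(k+1)\|\ge\|e(k)\|$, and $\eta_k=0$ otherwise. For $n=1$ these are exactly the formulas of [10]. Theorem 3 of [10] asserts that $e(k)$ is bounded and that $J\le(\eta/\pi)\bar\zeta$. Both assertions fail, even if one adds the hypothesis that $\kappa$ and $\bar\zeta$ are finite.

**Theorem 2.** *Let $n=m=1$ and $\sigma=\tanh$. Take any $\beta>1$, $\eta\in(0,1]$ and $A=-\alpha$ with $0<\alpha<1$. Put $c=\beta-\alpha$, $W^*=1$ and $V^*=-c/\tanh1$. The plant*

$$\beta x(k+1)=Ax(k)+V^*\tanh[W^*x(k)],\qquad x(0)=1,$$

*has the bounded trajectory $x(k)=(-1)^k$ and no modeling error. Start (6), (8) from $\hat x(0)=x(0)$, $W_0=W^*$ and any $V_0<V^*$. Then $|e(k)|\to\infty$, so $J=\infty$, while $\kappa$ and $\bar\zeta$ are finite.*

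**Proof.** Substitution gives $x(k)=(-1)^k$. Write $e(k)=(-1)^kr_k$, $V_k=-v_k$ and $t_k=\tanh W_k$. Since $\tanh$ is odd and its derivative is even, (6) and (8) become

$$\begin{aligned}\beta r_{k+1}&=\alpha r_k+v_kt_k-c,\\ v_{k+1}&=v_k+\eta_kr_kt_k,\\ W_{k+1}&=W_k+\eta_kr_kv_k/\cosh^2W_k .\end{aligned}\tag{9}$$

We have $v_0,W_0>0$, $r_0=0$ and $\beta r_1=v_0t_0-c>0$. Suppose that $0\le r_k\le r_{k+1}$ and $v_k,W_k>0$. Then $v_{k+1}\ge v_k$ and $W_{k+1}\ge W_k$, and hence

$$\beta(r_{k+2}-r_{k+1})=\alpha(r_{k+1}-r_k)+v_{k+1}t_{k+1}-v_kt_k\ge0 .$$

By induction, all three sequences are nondecreasing. In particular, the dead zone is never entered, and $\eta_k=\eta/(1+q_k)$ with $q_k=t_k^2+v_k^2/\cosh^4W_k$.

If $v_k$ were bounded, then $\inf_j\eta_j>0$. We would have $v_{k+1}-v_k\ge r_1t_0\inf_j\eta_j>0$ for all $k\ge1$, a contradiction. Thus $v_k\to\infty$, and $\beta r_{k+1}\ge v_kt_0-c$ gives $|e(k)|\to\infty$.

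It remains to bound $q_k$ and $\zeta(k)$. From $\beta r_{k+1}\le\alpha r_{k+1}+v_k$ we obtain $v_{k+1}-v_k\le r_k\le r_{k+1}\le v_k/c$. Convexity of $\sinh^2$ and (9) now give

$$\sinh^2W_{k+1}-\sinh^2W_k\ \ge\ 2\eta_kr_kv_kt_k\ =\ 2v_k(v_{k+1}-v_k)\ \ge\ \frac{2}{2+1/c}\,(v_{k+1}^2-v_k^2).$$

Summing, we find a constant $C$ with $v_k\le C\cosh W_k$ for all $k$. Therefore $q_k\le1+C^2$. By (7),

$$\zeta(k)=(-1)^k\left[V^*(t_k-t_0)+\frac{v_k(W_k-1)}{\cosh^2W_k}\right].$$

Since $0\le W_k-1\le\cosh W_k$, we get $|\zeta(k)|\le|V^*|+C$. □

**Remark 3.** In [10, Eq. (20)], a signed product containing $e(k)e(k+1)$ is replaced by its absolute value. In the example, $e(k)e(k+1)<0$ for $k\ge1$, and the weights move in the wrong direction. This is a familiar mechanism in adaptive filtering, where an error path that reverses phase destabilizes gradient adaptation [5,6]. The same replacement occurs in the single layer proof of [10], and Theorem 1 does not depend on it.

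The current weights determine $\varepsilon(k)$, whereas $e(k)$ was produced by earlier weights. We therefore train on $\varepsilon(k)$. This requires no new measurement, because (8) already uses $e(k+1)$. Let $P_R$ be the nearest-point projection onto the ball $\|V\|_F\le R$, with $P_\infty$ the identity. Consider the following law, which has no dead zone:

$$\begin{aligned}W_{k+1}&=W_k-\eta_kD_kV_k^{\mathrm T}\varepsilon(k)x^{\mathrm T}(k),\\ V_{k+1}&=P_R\big[V_k-\eta_k\varepsilon(k)s_k^{\mathrm T}\big],\qquad \eta_k=\frac{\eta}{1+q_k}.\end{aligned}\tag{10}$$

**Theorem 3.** *Assume (A1)–(A3), and train (6) by (10) with $0<\eta\le1$ and $0<R\le\infty$. Let $V^*,W^*$ be any reference weights with $\|V^*\|_F\le R$.*

*(a) If $R<\infty$, then $e(k)$ is bounded. If in addition each $\sigma_i'(z)$ and $z\sigma_i'(z)$ is bounded, as for tanh and the logistic function, then $\kappa$ and $\bar\zeta$ are finite.*

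*(b) If $\kappa$ and $\bar\zeta$ are finite, then*

$$J\le\gamma^2\,\frac{\eta}{\pi}\,\bar\zeta . \tag{11}$$

*In particular, $J\le(\eta/\pi)\bar\zeta$ if also $\beta\ge1+\|A\|$.*

**Proof.** (a) The sequence $V_k$ is bounded, so the proof of Theorem 1 applies with $g(k)=V_ks_k$. Hence $e(k)$ and $\varepsilon(k)$ are bounded. Under the additional hypothesis, $D_k$ is bounded, and so is $D_kW_kx(k)$, whose entries have the form $z\sigma_i'(z)$. Thus $q_k$ is bounded, and (7) shows that $\zeta(k)$ is bounded.

(b) Let $L_k=\|\tilde V_k\|_F^2+\|\tilde W_k\|_F^2$. The projection does not increase the distance to $V^*$. We expand the squares in (10), use (7), and apply $2\varepsilon^{\mathrm T}\zeta\le\|\varepsilon\|^2+\|\zeta\|^2$:

$$\begin{aligned}L_{k+1}-L_k&\le-2\eta_k\varepsilon^{\mathrm T}(k)[\varepsilon(k)-\zeta(k)]+\eta_k^2q_k\|\varepsilon(k)\|^2\\ &\le-\eta_k(1-\eta_kq_k)\|\varepsilon(k)\|^2+\eta_k\|\zeta(k)\|^2\\ &\le-\pi\|\varepsilon(k)\|^2+\eta\bar\zeta .\end{aligned}$$

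The last step uses $1-\eta_kq_k\ge1/(1+q_k)$. Summation gives $\pi\sum_{k<T}\|\varepsilon(k)\|^2\le L_0+T\eta\bar\zeta$.

Since $\beta e(k+1)=Ae(k)+\varepsilon(k)$, formula (2) and the triangle inequality in $\ell_2$ give

$$\Big(\sum_{k=1}^T\|e(k)\|^2\Big)^{1/2}\le\beta\gamma\|e(0)\|+\gamma\Big(\frac{L_0+T\eta\bar\zeta}{\pi}\Big)^{1/2}.$$

Dividing by $\sqrt T$ and letting $T\to\infty$ proves (11). Finally, $\beta\ge1+\|A\|$ implies $\gamma\le1$. □

**Remark 4.** Projection is a robust modification, although it needs no bound on the modeling error. For $R=\infty$ we claim only part (b), and not pointwise boundedness.

## 5. Examples

Both examples are solved in closed form. They use $n=m=1$, $\sigma=\tanh$, $A=-\alpha$, and the plant and notation of Theorem 2.

First, freeze $W_k=1$ and drop its contribution to $q_k$. This gives the network, linear in its weights, for which boundedness is asserted in [10, Remark 2]. The induction in Theorem 2 still applies, so the dead zone is never entered. With $p_k=v_kt_0-c$ and $h=\eta t_0^2/(1+t_0^2)$, the system (9) becomes

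$$\beta r_{k+1}=\alpha r_k+p_k,\qquad p_{k+1}=p_k+hr_k .$$

The characteristic equation $(\beta z-\alpha)(z-1)=h$ has a root $z>1$. The system matrix has positive entries and $p_0>0$, so the error grows like $z^k$. For $\beta=4$, $\alpha=0.8$ and $\eta=1$, we find $h\approx0.367$ and $z\approx1.10$. Training on $\varepsilon(k)$ instead, with no dead zone or projection, gives $p_{k+1}=(1-h)p_k$, and the error tends to zero.

Second, start the full law (10) from $V_0=W_0=0$. Both updates vanish, so $\kappa=0$, $\hat x(k)\to0$ and $J=1$. For any reference weights, (7) gives $|\zeta(k)|=|\varepsilon(k)|=\beta-\alpha=1/\gamma$. Hence (11) holds with equality, and the factor $\gamma^2$ cannot be reduced in general.

## 6. Conclusion

Under the assumptions of [10], the single layer theorem follows from the solution formula for a stable linear recursion, and it holds for every learning law. The multilayer theorem fails because the output weights lie outside the activations and the stated law can drive them to infinity. For the usual sigmoids, training on $\beta e(k+1)-Ae(k)$ with projected output weights and no dead zone gives a bounded error and the average bound (11).

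## References

[1] N. Cesa-Bianchi, P.M. Long, M.K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, IEEE Trans. Neural Networks 7 (3) (1996) 604–619.

[2] G.C. Goodwin, K.S. Sin, Adaptive Filtering Prediction and Control, Prentice-Hall, Englewood Cliffs, NJ, 1984.

[3] P.A. Ioannou, J. Sun, Robust Adaptive Control, Prentice-Hall, Upper Saddle River, NJ, 1996.

[4] Z.P. Jiang, Y. Wang, Input-to-state stability for discrete-time nonlinear systems, Automatica 37 (2001) 857–869.

[5] I.D. Landau, R. Lozano, M. M'Saad, A. Karimi, Adaptive Control: Algorithms, Analysis and Applications, second ed., Springer, London, 2011.

[6] D.R. Morgan, An analysis of multiple correlation cancellation loops with a filter in the auxiliary path, IEEE Trans. Acoust. Speech Signal Process. 28 (4) (1980) 454–467.

[7] F.M. Salem, A basic recurrent neural network model, arXiv:1612.09022, 2016.

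[8] A.H. Sayed, M. Rupp, Error-energy bounds for adaptive gradient algorithms, IEEE Trans. Signal Process. 44 (8) (1996) 1982–1989.

[9] Q. Song, Robust training algorithm of multilayered neural networks for identification of nonlinear dynamic systems, IEE Proc. Control Theory Appl. 145 (1) (1998) 41–46.

[10] W. Yu, Nonlinear system identification using discrete-time recurrent neural networks with stable learning algorithms, Information Sciences 158 (2004) 131–147.

[11] W. Yu, X. Li, Discrete-time neuro identification without robust modification, IEE Proc. Control Theory Appl. 150 (3) (2003) 311–316.
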